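# Separating Deterministic and Randomized Parallel Algorithms for Submodular Maximization under Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The known low-adaptivity algorithms for submodular maximization under a knapsack constraint rely on random sampling. This work proves that removing the sampling can cost adaptive rounds, already for monotone functions with unit costs. Let $n$ be the size of the ground set and $k$ the largest size of a feasible set.

First, for $k$ up to order $\log n/\log\log n$, every deterministic constant-ratio algorithm with polynomially many queries needs $\Omega(k)$ rounds. The sequential greedy algorithm is therefore optimal among them, whereas $O(\sqrt k)$ randomized rounds suffice, even for non-monotone knapsack instances.

Second, a deterministic algorithm with $q$ queries needs $\Omega(1/(\epsilon\log q))$ rounds to reach the ratio $1-1/e-\epsilon$. The ratio $1-1/e$ thus takes $n^{\Omega(1)}$ rounds, on a class of instances where a random feasible set attains it without any query.

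The key idea is an adversary that makes an arbitrary family of queried sets poor while keeping its earlier answers.

## 1 Introduction

Submodular Maximization under a Knapsack constraint ($\mathsf{SMK}$) models budgeted selection tasks such as data summarization, revenue maximization and weighted cut. An instance consists of a ground set $V$ of size $n$, a non-negative submodular function $f$ given by a value oracle, positive costs $c(e)$ and a budget $B$. The goal is to maximize $f(S)$ subject to $c(S)\le B$.

When evaluations of $f$ run in parallel, the relevant measure is the *adaptivity*, that is, the number of rounds of queries [BS18]. Greedy takes $k$ rounds. A line of work obtains constant ratios for non-monotone $\mathsf{SMK}$ in $O(\log n)$ rounds [AFL+21, CHT+23], including the ratio $1/7-\epsilon$ of Tran, Pham, Ha and Pham [TPHP24].

Their algorithm builds two disjoint solutions by a deterministic alternation of thresholds. Its speed, however, comes from a subroutine that samples batches at random. Other parallel algorithms in the value oracle model also sample, either to form batches or to estimate the multilinear extension. Sequential algorithms, in contrast, have been derandomized with much success (see [CGL+26]). This leads to the question: *Is randomness only a convenience for parallel submodular maximization, or does it save rounds?*

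| Reference | Algorithms | Instances | Ratio | Adaptivity |
|---|---|---|---|---|
| [TPHP24] | randomized | $\mathsf{SMK}$ | $1/7-\epsilon$ | $O(\log n)$ |
| [BRS19, EN19] | randomized | $\mathsf{SMC}$ | $1-1/e-\epsilon$ | $O(\epsilon^{-2}\log n)$ |
| [BS18] | all | $\mathsf{SMC}$, large $k$ | constant | $\Omega(\log n/\log\log n)$ |
| [LLV20] | all | $\mathsf{SMC}$ | $1-1/e-\epsilon$ | $\Omega(\epsilon^{-1/3})$ |
| **Corollary 4.2** | deterministic | $\mathsf{SMC}$, small $k$ | constant | $\boldsymbol{\Omega(k)}$, tight |
| **Theorem 5.1** | randomized | $\mathsf{SMK}$ | constant | $\boldsymbol{O(\sqrt k)}$ |
| **Theorem 4.3** | deterministic | partitionable $\mathsf{SMC}$ | $1-1/e-\epsilon$ | $\boldsymbol{\Omega(1/(\epsilon\log n))}$ |
| [Von08] | randomized | partitionable $\mathsf{SMC}$ | $1-1/e$ | $0$ |

*Table 1: Adaptivity with polynomially many queries. $\mathsf{SMC}$ is the monotone unit-cost case of $\mathsf{SMK}$. An instance is partitionable if $V$ is a disjoint union of optimal solutions of size $k$. The two lower bounds in terms of $\epsilon$ hold down to $\epsilon=n^{-\Omega(1)}$.*

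**Our contributions.** We show that randomness saves rounds. To our knowledge, these are the first separations between deterministic and randomized adaptivity for constrained submodular maximization.

- For small $k$, a deterministic algorithm with $r$ rounds of $n^d$ queries has ratio at most $dr/k+\epsilon$ (Theorem 4.1). Greedily adding the best $d$ elements per round is therefore optimal up to a constant factor. Randomized algorithms are quadratically faster (Theorem 5.1).
- For polynomially large $k$ and some $\delta>0$, a deterministic algorithm needs $n^{\delta}$ rounds to reach the greedy ratio $1-1/e$, even with $2^{n^{\delta}}$ queries (Theorem 4.3). The same holds for submodular welfare with identical agents, where a random allocation attains this ratio with no queries.

Both lower bounds allow unlimited computation, exact real answers and infeasible queries.

**New technical approach.** The earlier adaptivity lower bounds hide a random layered structure, so they cannot tell the two kinds of algorithms apart. We instead construct a function that is small on every queried set and large on a random set. The difficulty is that queried sets may overlap in any way, and submodularity propagates low values through overlaps.

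Our first adversary values a set by its description length under a probability distribution. The distribution is obtained as a fixed point, which makes the description length nearly submodular. Our second adversary penalizes a set by a soft maximum of its overlaps with the queries. It pays for the resulting violations of submodularity with the curvature that a tight $1-1/e$ instance already has. In both constructions, later rounds carry larger offsets, so old answers remain valid.

## 2 Related Works

Balkanski and Singer [BS18] introduced adaptivity and proved the first lower bound. The ratio $1-1/e-\epsilon$ for $\mathsf{SMC}$ was reached in [BRS19, EN19]. Li, Liu and Vondrák [LLV20] showed that it needs $\Omega(1/\epsilon)$ rounds when $\epsilon$ is at least about $1/\log n$, and $\Omega(\epsilon^{-1/3})$ rounds for polynomially small $\epsilon$. Theorem 4.3 raises this exponent to $1$ for deterministic algorithms. For non-monotone $\mathsf{SMK}$, the ratio $1/e-\epsilon$ is available in $O(\log^2 n)$ rounds [ENV19], and deterministically without parallelism [CGL+26].

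For unconstrained maximization, Adamczyk, Ueltzen and Vondrák [AUV26], following [CUV26], found a fixed polynomial-size family of sets with ratio $1/4-\epsilon$. Corollary 4.2(c) shows that nothing similar exists under a cardinality constraint.

The closest lower bound is [FGA26]. It shows that deterministic algorithms need $\Omega(n^{4/3})$ queries for the exact ratio $1-1/e$. Its adversary also answers in batches, adds a slope to handle large sets, and chooses the optimum last. That theorem bounds queries and does not restrict rounds once $n^2$ queries are allowed. Karp, Upfal and Wigderson [KUW88] separated deterministic from randomized parallel search with an independence oracle, whose answers need not be submodular.

Several of our ingredients have precedents. Balcan and Harvey [BH11] built matroids that are small on a prescribed expanding family; our families are arbitrary. Kolmogorov complexity is known to satisfy the Shannon inequalities approximately [HRSV00], which motivates Lemma 2. Repairing submodularity by a concave term appears in [Von13]. The hidden partition follows [MSV08]. Staggered offsets and local smoothing come from lower bounds in convex optimization [Nem94, DG19].

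## 3 Preliminaries

We write $S+a$ for $S\cup\{a\}$, $f(a|S)=f(S+a)-f(S)$ and $x_+=\max\{x,0\}$. We assume $f(\emptyset)=0$ and denote the optimal value by $\mathsf{OPT}$. An algorithm has *ratio* $\alpha$ if its expected value is at least $\alpha\,\mathsf{OPT}$ on every instance.

For a set function $F$ and distinct $a,b\notin S$, let
$$\partial_aF(S)=F(S+a)-F(S),\qquad \partial_{ab}F(S)=\partial_aF(S+b)-\partial_aF(S).$$
Then $F$ is monotone iff all $\partial_aF\ge0$, and submodular iff all $\partial_{ab}F\le0$. Let $\mathcal S_m=\{S\subseteq V:|S|\le m\}$.

**Definition 1 (Adaptivity [BS18]).** An algorithm has $r$ rounds if it submits families of sets $\mathcal Q_1,\dots,\mathcal Q_r$ to the oracle, each chosen from the answers to the earlier families, and then returns a solution. The solution need not have been queried.

We use two problems.

**Monotone Maximization under Cardinality ($\mathsf{SMC}$).** This is $\mathsf{SMK}$ with monotone $f$, unit costs and $B=k$. An instance is *partitionable* if $V$ is a disjoint union of optimal solutions of size $k$.

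**Identical Submodular Welfare ($\mathsf{ISW}$).** Given a monotone submodular $f$ and $t$ agents, split $V$ into bundles $X_1,\dots,X_t$ of any sizes so as to maximize $\sum_i f(X_i)$.

The following lemma lets us ignore large sets.

**Lemma 1.** *Let $T\ge0$ and let $F:\mathcal S_m\to\mathbb R$ satisfy $F(\emptyset)=0$. Suppose that $\partial_aF\ge0$ and $\partial_{ab}F\le0$ wherever they are defined, and that $F(S)\ge T$ when $|S|=m$. Put $f=\min\{T,F\}$ on $\mathcal S_m$ and $f=T$ elsewhere. Then $f$ is monotone and submodular.*

*Proof.* Monotonicity is immediate. For $|S|<m$ we have $f(a|S)=\min\{\partial_aF(S),(T-F(S))_+\}$. If $|S|\le m-2$, neither term increases when $b$ is added to $S$. If $|S|\ge m-1$, then $f(a|S+b)=0\le f(a|S)$. ∎

## 4 Proposed Adversaries

Each adversary answers a deterministic algorithm $\mathcal A$ round by round. At the end it exhibits one function $f$ that agrees with all its answers. On input $f$, the algorithm makes the same queries and returns the same solution.

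### 4.1 Constant Ratios

Let $d\ge1$ be real and $\epsilon\in(0,1]$. Suppose that $\mathcal A$ has $r<k$ rounds of at most $n^d$ queries each, and that
$$\log n\ \ge\ 80\,k\,\epsilon^{-2}\log(5k/\epsilon).\tag{1}$$
Set
$$m=\lceil 4k/\epsilon\rceil,\qquad \xi=4\log_n m,\qquad \lambda=d+\log_n9 .$$
Since $m\le5k/\epsilon$, condition (1) gives $\xi m\le\epsilon/4$.

**Algorithm 1: Description-length adversary**

For $j=1,\dots,r+1$:

1. Let $\mathcal Q_j$ be the queries of round $j$. For $j=r+1$, let it consist of the returned set.
2. Let $\beta_j$ be the average of three distributions: the point mass at $\emptyset$, the uniform distribution on $\mathcal S_m$, and the uniform distribution on $\mathcal Q_j\cap\mathcal S_m$. If the last family is empty, replace it by $\{\emptyset\}$.
3. Obtain a distribution $\mu_j$ from Lemma 2.
4. For $S\in\mathcal S_m$, define
$$g_j(S)=\min_{1\le i\le j}\big\{(i-1)\lambda-\log_n\mu_i(S)\big\},$$
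$$F_j(S)=g_j(S)-g_j(\emptyset)+\frac{k|S|}{m}+\xi\Big(m|S|-\tbinom{|S|}{2}\Big).$$
5. Let $f_j=\min\{k,F_j\}$ on $\mathcal S_m$ and $f_j=k$ elsewhere. Answer $\mathcal Q_j$ with $f_j$.

The final function is $f=f_{r+1}$.

At a high level, $-\log_n\mu_j(S)$ is the length of a description of $S$, measured in names of elements. A queried set needs about $d$ names, while a typical set of size $k$ needs about $k$. The next lemma makes this length nearly monotone and nearly submodular, also across rounds.

**Lemma 2.** *Distributions $\mu_j\ge\beta_j/3$ on $\mathcal S_m$ can be chosen successively, with $\mu_j$ depending only on $\beta_1,\dots,\beta_j$, so that:*

*a) for $|S|<m$,*
$$\mu_j(S)\ \ge\ \frac1{3m}\sum_{a\notin S}\mu_j(S+a);$$

*b) for $i\le j$, $|S|\le m-2$ and distinct $a,b\notin S$,*
$$\mu_j(S+a+b)\,\mu_i(S)\ \ge\ \frac{\mu_i(S+a)\,\mu_j(S+b)}{9m^2j}.$$

*Proof.* Suppose $\mu_1,\dots,\mu_{j-1}$ are chosen. Let $\mathcal K$ be the compact convex set of distributions $\mu\ge\beta_j/3$ on $\mathcal S_m$. All its members are strictly positive. For $\mu\in\mathcal K$, define two distributions.

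- $\mathrm{Del}(\mu)$: draw $A\sim\mu$ and, if $A\ne\emptyset$, delete a uniformly random element.
- $\mathrm{Ext}(\mu)$: draw $A\sim\mu$. If $|A|\in\{0,m\}$, output $A$. Otherwise choose $b\in A$ and $i\in\{1,\dots,j\}$ uniformly, and put $S=A\setminus\{b\}$. Draw $a\notin S$ with probability proportional to $\mu_i(S+a)$, reading $\mu_j$ as $\mu$. Output $A\cup\{a\}$.

The map $\mu\mapsto\frac13(\beta_j+\mathrm{Del}(\mu)+\mathrm{Ext}(\mu))$ is continuous and sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, which we take as $\mu_j$.

The operation $\mathrm{Del}$ turns $S+a$ into $S$ with probability at least $1/m$. This proves a). For b), count only the event that $\mathrm{Ext}$ draws $S+b$ and then chooses $b$, $i$ and $a$:
$$\mu_j(S+a+b)\ \ge\ \frac13\cdot\frac{\mu_j(S+b)}{mj}\cdot\frac{\mu_i(S+a)}{\sum_{x\notin S}\mu_i(S+x)}.$$
By a), the last denominator is at most $3m\,\mu_i(S)$. ∎

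**Lemma 3.** *The function $f$ is monotone and submodular, and it agrees with all answers.*

*Proof.* Write $g=g_{r+1}$ and $F=F_{r+1}$. Lemma 2a) gives $\partial_ag\ge-\log_n(3m)\ge-\xi$.

Let the minima defining $g(S+a)$ and $g(S+b)$ be attained at $i$ and $j$. By symmetry assume $i\le j$. Bound $g(S)$ using the index $i$, and $g(S+a+b)$ using the index $j$. The offsets cancel, and Lemma 2b) gives
$$\partial_{ab}g(S)\le\log_n(9m^2j)\le\xi,$$
because $9j\le9k\le m^2$.

The last term of $F$ has first differences $\xi(m-|S|)\ge\xi$ and second differences $-\xi$. Hence $\partial_aF\ge k/m$ and $\partial_{ab}F\le0$. In particular $F(S)\ge k$ when $|S|=m$, and Lemma 1 applies.

Now let $Q\in(\mathcal Q_j\cap\mathcal S_m)\cup\{\emptyset\}$. Then $\mu_j(Q)\ge1/(9n^d)$, so
$$g_j(Q)\le j\lambda.\tag{2}$$
Every term with index $i>j$ is at least $j\lambda$. Thus $g(Q)=g_j(Q)$ for all these sets, and so $f(Q)=f_j(Q)$. Larger queries always receive the answer $k$. ∎

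**Theorem 4.1.** *Assume (1). For every deterministic algorithm with $r<k$ rounds of at most $n^d$ queries, there is a monotone submodular $f:2^V\to[0,k]$ such that:*

*a) every queried or returned set $Q$ has $f(Q)\le dr+\frac\epsilon2(k+|Q|)$;*

*b) a uniformly random set of size $k$ has value $k$ with probability at least $1-\epsilon/4$.*

*In particular, the ratio of the algorithm for $\mathsf{SMC}$ is at most $dr/k+\epsilon$.*

*Proof.* **Part a).** If $|Q|>m$, then $f(Q)=k\le\epsilon|Q|/4$. Otherwise, use (2) for a queried set and $\mu_{r+1}(Q)\ge1/9$ for the returned set. In both cases
$$g(Q)\le dr+(r+1)\log_n9\le dr+k\xi\le dr+\epsilon k/2 .$$
Moreover $g(\emptyset)\ge0$, and the last two terms of $F(Q)$ sum to at most $(k/m+\xi m)|Q|\le\epsilon|Q|/2$.

**Part b).** Let $t=k-(k+2)\log_nm$. Each $\mu_j$ gives mass above $n^{-t}$ to at most $n^t$ sets. There are at least $(n/k)^k$ sets of size $k$, so a random one $R$ satisfies
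$$\Pr[g(R)<t]\ \le\ \frac{k\,n^t}{(n/k)^k}\ =\ \frac{k^{k+1}}{m^{k+2}}\ \le\ \frac1m\ \le\ \frac\epsilon4 .$$
We have $t\ge k-k\xi$ and $g(\emptyset)\le\xi$. Hence $g(R)\ge t$ implies
$$F(R)\ge k-2k\xi+\xi k(m-k/2)\ge k.\qquad∎$$

**Corollary 4.2.** *For every $\alpha\in(0,1)$ there is $\kappa>0$ such that the following hold for all large $n$, all $d\ge1$ and $2/\alpha\le k\le\kappa\log n/\log\log n$.*

*a) A deterministic algorithm with ratio $\alpha$ for $\mathsf{SMC}$, or for $\mathsf{SMK}$, and $n^d$ queries per round needs at least $\alpha k/(2d)$ rounds.*

*b) If $k$ divides $n$, such an algorithm for $\mathsf{ISW}$ with $n/k$ agents needs at least $\alpha k/(2d)-1$ rounds.*

*c) A family of feasible sets that contains a solution of ratio $\alpha$ for every $\mathsf{SMC}$ instance has more than $n^{\alpha k/2}$ members.*

*Proof.* Take $\epsilon=\alpha/4$, so that (1) holds for small $\kappa$. Part a) is immediate.

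For b), we may assume $r+1<k$. Query the returned bundles in one extra round. By Theorem 4.1a), their total value is at most $\frac nk(d(r+1)+\epsilon k)$. By Theorem 4.1b), a random partition into sets of size $k$ has expected value at least $(1-\epsilon)n$. Hence $d(r+1)/k\ge\alpha(1-\epsilon)-\epsilon\ge\alpha/2$.

For c), query a family of at most $n^{\alpha k/2}$ sets in one round, with $d=\alpha k/2$. All its members have value at most $3\alpha k/4$. ∎

The bound is tight. For an integer $d$, adding the best set of $d$ elements costs at most $n^d$ queries. After $r\le k/d$ such rounds, the usual greedy analysis [NWF78] gives the ratio $1-(1-d/k)^r$. This is $\Omega(dr/k)$, and it is $(1-o(1))\,dr/k$ when $dr=o(k)$.

### 4.2 Ratios Close to $1-1/e$

Now let $\epsilon\le1/40$. Suppose that $\mathcal A$ makes at most $q\ge n$ queries in total, in $r$ rounds, and returns at most $n$ sets. Set
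$$h=\lceil3\ln q\rceil+4,\quad \gamma=10\epsilon,\quad \eta=\epsilon/4,\quad m=\lceil k/\eta\rceil,\quad \tau=60\gamma k .$$
Assume that $k$ divides $n$, that $n\ge k^3$, and that $k\ge(h/\epsilon)^{C_0}$ for a large absolute constant $C_0$. The notation $O^*(\cdot)$ hides a factor $(h/\epsilon)^{O(1)}$ whose exponent does not depend on $C_0$. Any fixed power of $\epsilon/h$ therefore dominates $O^*(1/k)$ once $C_0$ is large.

We need a soft maximum that ignores low coordinates exactly. For $z\in\mathbb R^N$ with $N\le e^h$, let $\Psi(z)$ be the unique $w$ such that
$$\sum_{i=1}^N\Big(1+\frac{z_i-w}{h\tau}\Big)_+^{\,h}=1.$$

**Lemma 4.** *a) $\Psi(z)\ge\max_iz_i$, and appending coordinates that are at most $\Psi(z)-h\tau$ does not change $\Psi$.*

*b) $\Psi$ is three times continuously differentiable, and its gradient is a probability vector. In directions of sup norm at most $1$, its second derivatives are at most $30/\tau$ in absolute value, and its third derivatives are $O(1/\tau^2)$.*

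The proof is in the Appendix.

**The answers.** Let $\mathcal Q_0=\{\emptyset\}$, and let $\mathcal Q_{r+1}$ be the family of returned sets. For each pair $(j,Q)$ with $Q\in\mathcal Q_j\cap\mathcal S_m$, introduce the coordinate
$$z_{j,Q}(S)=|S\cap Q|-jh\tau .$$
There are at most $3q$ coordinates. Let $W_j(S)$ be the value of $\Psi$ on the coordinates of rounds $0,\dots,j$, and let $W=W_{r+1}$. Put
$$\pi(S)=\eta\Big(\frac{2|S|}{k}-\frac{|S|^2}{km}\Big).$$
In round $j$, the adversary answers $1$ if $|S|>m$. Otherwise it answers
$$\min\Big\{1,\ 1-e^{-(|S|-\gamma W_j(S))/k}+\pi(S)\Big\}.\tag{3}$$

For $S\in\mathcal Q_j\cap\mathcal S_m$, its own coordinate equals $|S|-jh\tau$. All coordinates of later rounds are smaller by at least $h\tau$. By Lemma 4a),
$$W(S)=W_j(S)\ge|S|-jh\tau .\tag{4}$$
In particular $W(\emptyset)=W_0(\emptyset)=0$.

**The final function.** After $\mathcal A$ stops, choose a partition $O_1,\dots,O_{n/k}$ of $V$ into groups of size $k$ such that
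$$|Q\cap O_l|\le h\quad\text{for every coordinate }(j,Q)\text{ and every }l.\tag{5}$$
Such a partition exists, because a random one fails with probability at most $3qn(mk/n)^h\le3q^2e^{-h}<1$.

We use the following notation for $S\in\mathcal S_m$.

- $S_l=S\cap O_l$.
- $\mathbf 1_a$ is the vector whose $(j,Q)$ coordinate is $1$ if $a\in Q$ and $0$ otherwise.
- $p_a(S)=\langle\nabla\Psi(z(S)),\mathbf 1_a\rangle\in[0,1]$.
- $P_l(S)=\sum_{a\in S_l}p_a(S\setminus O_l)$ is the linear effect of $S_l$ on $W$.
- $E_l(S)=W(S)-W(S\setminus O_l)-P_l(S)$ is the remaining effect.
- $y_l(S)=(|S_l|-\gamma P_l(S))/k\in[0,1]$.
- $\chi(x)$ is $0$ for $x\le\eta k/4$, is $1$ for $x\ge\eta k/2$, and is linear in between.
- $s(y)=1$ for $y\le\eta$, and $s(y)=1/(1+\eta-y)$ for $\eta\le y<1+\eta$.
- $\psi(y)=\int_0^y(s(x)-1)\,dx$.

Define
$$H(S)=\frac{|S|-\gamma W(S)}{k}+\sum_l\Big[\psi(y_l(S))+\frac\gamma k\,\chi(|S_l|)\,E_l(S)\Big],\qquad F=1-e^{-H}+\pi .$$
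Let $f=\min\{1,F\}$ on $\mathcal S_m$ and $f=1$ elsewhere.

The term $\psi(y_l)$ makes $1-e^{-H}$ linear within a group once $S$ contains many of its elements, so that the group becomes optimal. No curvature is then left inside that group to pay for the penalty $W$. The term with $E_l$ removes the nonlinear part of the penalty there.

**Lemma 5.** *Wherever they are defined, $\partial_aH>0$ and $\partial_{ab}(1-e^{-H})\le O^*(k^{-3})$.*

The proof is in the Appendix.

**Lemma 6.** *The function $f$ is monotone and submodular, it agrees with all answers, and $f(O_l)=1$ for every $l$.*

*Proof.* The function $\pi$ is monotone on $\mathcal S_m$, with $\partial_{ab}\pi=-2\eta/(km)\le-\eta^2/k^2$. By Lemma 5, $F$ is monotone and submodular on $\mathcal S_m$. Also $H\ge H(\emptyset)=0$, so $F(S)\ge\pi(S)\ge1$ when $|S|=m$. Lemma 1 applies.

Let $S\in\mathcal S_m$ be queried or returned. By (5), $|S_l|\le h\le\eta k/4$ for every $l$, so the sum in $H(S)$ vanishes. By (4), $f(S)$ equals (3).

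By (5) and Lemma 4b), $W(O_l)\le h$, $P_l(O_l)\le h$ and $E_l(O_l)=O^*(1/k)$. Since $\psi(1)=\ln(1/\eta)-1+\eta$, we get
$$H(O_l)\ge\ln(1/\eta)+\eta-O^*(1/k)\ge\ln(1/\eta).$$
Together with $\pi(O_l)\ge\eta$, this gives $F(O_l)\ge1$. ∎

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\epsilon\le1/40$, $q\ge n\ge k^3$ and $k\ge(\epsilon^{-1}\ln q)^C$, and let $k$ divide $n$. Consider a deterministic algorithm with at most $q$ queries that has ratio $1-1/e-\epsilon$, either on partitionable $\mathsf{SMC}$ instances or for $\mathsf{ISW}$ with $n/k$ agents. Then its number of rounds $r$ satisfies*
$$r+1>\frac1{1200\,\epsilon\,(\lceil3\ln q\rceil+4)} .$$
*In particular, there is $\delta>0$ such that, for infinitely many $n$, the ratio $1-1/e$ needs $n^\delta$ deterministic rounds even with $2^{n^\delta}$ queries.*

*Proof.* Choose $C$ so that $k\ge(h/\epsilon)^{C_0}$, and suppose the bound on $r$ fails. Then $(r+1)h\tau\le k/2$. By (3) and (4), every returned set $X\in\mathcal S_m$ has $f(X)\le\varphi(|X|/k)$, where
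$$\varphi(x)=1-e^{-(1-\gamma)x-\gamma/2}+2\eta x .$$
This also holds when $|X|>m$, since then $\varphi(|X|/k)\ge1$. The function $\varphi$ is increasing and concave, and
$$\varphi(1)\le1-\frac1e-\frac{\gamma}{2e}+2\eta<1-\frac1e-\epsilon .$$

By Lemma 6, the $\mathsf{SMC}$ instance is partitionable with $\mathsf{OPT}=1$, while the returned set has value at most $\varphi(1)$. For $\mathsf{ISW}$, the optimum is $n/k$. The returned bundles have average size $k$, so by Jensen's inequality their average value is at most $\varphi(1)$. Both cases contradict the assumed ratio.

For the last statement, take $n=k^3$, $\ln q=k^{1/(3C)}$ and $\epsilon=k^{-2/(3C)}$ with $k$ large. ∎

Greedy attains $1-1/e$ for $\mathsf{SMC}$ deterministically with $nk$ queries [NWF78]. The obstacle in Theorem 4.3 is therefore the number of rounds.

## 5 Comparison with Randomized Algorithms

**Constant ratios.** We adapt threshold sampling [AFL+21, CHT+23]. Instead of following one typical random sequence, we draw enough sequences to see an event of probability $1/n$. Here $f$ may be non-monotone and the costs are arbitrary.

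Fix a threshold $\theta>0$ and a set $I$ of elements of cost at most $B/2$. If $c(S)<B/2$, let
$$L(S)=\{a\in I\setminus S: f(a|S)\ge\theta c(a)\}.$$
Otherwise let $L(S)=\emptyset$. By submodularity, $L(S)$ shrinks as $S$ grows.

**Lemma 7.** *Let $\ell=\lceil\sqrt k\rceil$. With probability at least $19/20$, one can find a feasible $S\subseteq I$ with $f(S)\ge\theta c(S)$ and $L(S)=\emptyset$, using $2\ell+2$ rounds of $O(n^2\ell\log(2\ell))$ queries.*

*Proof.* Assume $n\ge2$. Call a sequence $a_1,\dots,a_t$ with $t\le\ell$ *productive* for $S$ if:

- $a_i\in L(S+a_1+\dots+a_{i-1})$ for every $i$; and
- either $t=\ell$, or $|L(S+a_1+\dots+a_t)|\le n^{-1/\ell}|L(S)|$.

Start from $S=\emptyset$ and compute $L(S)$. While $L(S)\ne\emptyset$, draw $\lceil n\ln(20(2\ell+1))\rceil$ sequences, each of $\ell$ independent uniform elements of $L(S)$. In one round, query $S\cup P$ and $S\cup P\cup\{a\}$ for all their prefixes $P$ and all $a$. Append a productive prefix to $S$, or stop if there is none.

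The set $S$ stays feasible and satisfies $f(S)\ge\theta c(S)$. At most $\ell$ steps append $\ell$ elements, and at most $\ell+1$ steps shrink the list by the factor $n^{-1/\ell}$.

To bound the failure probability, consider an ideal process. It draws each element uniformly from the *current* list and stops as soon as the sequence is productive. Before it stops, every list has more than $n^{-1/\ell}|L(S)|$ elements. So each of its outcomes of length $t$ has probability at most $n|L(S)|^{-t}$.

A sampled sequence begins with that outcome with probability $|L(S)|^{-t}$, and no outcome is a prefix of another. Each sampled sequence thus has a productive prefix with probability at least $1/n$. A union bound over the $2\ell+1$ steps finishes the proof. ∎

We insert this routine into the repeated greedy scheme of [GRST10, MBK16]. We also use the fact that a uniformly random subset $X'$ of $X$ has $\mathbb E f(X')\ge\frac14\max_{T\subseteq X}f(T)$ [FMV11].

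**Theorem 5.1.** *Non-monotone $\mathsf{SMK}$ has a randomized algorithm with ratio $1/18$, $O(\sqrt k)$ rounds and $O(n^3)$ queries per round.*

*Proof.* Let $M$ be the best value of a feasible singleton, so that $M\le\mathsf{OPT}\le kM$. We may assume $M>0$. Let $I=\{a:c(a)\le B/2\}$.

In parallel for all $\theta=2^iM/(8B)$ with $0\le i\le\lceil\log_2k\rceil$, apply Lemma 7 to $I$ to get $X$, and then to $I\setminus X$ to get $Y$. Draw a uniformly random $X'\subseteq X$. Return the best of all these sets and the best singleton.

Some threshold has $\mathsf{OPT}/8\le\theta B\le\mathsf{OPT}/4$. With probability at least $9/10$, both of its calls succeed. Condition on such $X$ and $Y$.

**Case 1.** If $c(X)\ge B/2$ or $c(Y)\ge B/2$, that set has value at least $\mathsf{OPT}/16$.

**Case 2.** Otherwise, let $O$ be optimal and $O'=O\cap I$. At most one element of $O$ lies outside $I$, so $f(O')\ge\mathsf{OPT}-M$. Both lists are empty, and hence
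$$f(X\cup O')\le f(X)+\theta B,\qquad f(Y\cup(O'\setminus X))\le f(Y)+\theta B .$$
The two sets on the left intersect in $O'\setminus X$. Submodularity and non-negativity give $f(O'\setminus X)\le f(X)+f(Y)+2\theta B$. Since $f(O'\cap X)\le4\,\mathbb Ef(X')$,
$$\mathsf{OPT}\le M+f(X)+f(Y)+4\,\mathbb Ef(X')+\mathsf{OPT}/2 .$$
The expected returned value is therefore at least $\mathsf{OPT}/14$.

Overall, the ratio is at least $\frac9{10}\cdot\frac1{16}>\frac1{18}$. ∎

With Corollary 4.2a), this separates $O(\sqrt k)$ randomized rounds from $\Omega(k)$ deterministic rounds, for the same ratio and the same query budget.

**The ratio $1-1/e$.** We recall why no queries are needed here [Von08]. Let $f$ be monotone, and let $O_1,\dots,O_t$ be a partition of $V$ with average value $v$. Let $R_x$ contain each element independently with probability $1-e^{-x/t}$. Then
$$\frac{d}{dx}\mathbb Ef(R_x)=\frac1t\sum_{a\in V}\mathbb Ef(a|R_x)\ge v-\mathbb Ef(R_x),$$
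so $\mathbb Ef(R_1)\ge(1-1/e)v$. Since $1-e^{-1/t}\le1/t$, a uniformly random allocation has ratio $1-1/e$ for $\mathsf{ISW}$.

The expected value of a uniform set of a given size is concave in that size. With $t=n/k$, Jensen's inequality therefore gives the same ratio for a uniform set of size $k$ on partitionable instances. With Theorem 4.3, this separates zero randomized rounds from $n^{\Omega(1)}$ deterministic rounds.

## 6 Conclusions

We have shown that randomness reduces the adaptivity of submodular maximization. For small solutions, deterministic algorithms cannot beat greedy by more than a constant factor, while randomized ones gain a square root. For large solutions, matching the greedy ratio deterministically takes polynomially many rounds, even when a random set matches it.

These results do not rule out a deterministic constant-ratio algorithm with $O(\log n)$ rounds for all $k$, because Theorem 4.1 stops at $k$ of order $\log n/\log\log n$. Also, the separation in Theorem 4.3 is for partitionable instances and for $\mathsf{ISW}$. On general $\mathsf{SMC}$ instances we prove only the deterministic lower bound.

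## References

- [AFL+21] G. Amanatidis, F. Fusco, P. Lazos, S. Leonardi, A. Marchetti-Spaccamela, R. Reiffenhäuser. Submodular maximization subject to a knapsack constraint: Combinatorial algorithms with near-optimal adaptive complexity. ICML 2021.
- [AUV26] M. Adamczyk, R. Ueltzen, J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637.
- [BH11] M.-F. Balcan, N. Harvey. Learning submodular functions. STOC 2011.
- [BRS19] E. Balkanski, A. Rubinstein, Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. SODA 2019.
- [BS18] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.
- [CGL+26] S. Chen, Y. Gao, K. Lin, X. Sun, J. Zhang. Deterministic algorithm for non-monotone submodular maximization under matroid and knapsack constraints. arXiv:2603.11996.
- [CHT+23] S. Cui, K. Han, J. Tang, et al. Practical parallel algorithms for non-monotone submodular maximization. arXiv:2308.10656.
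- [CUV26] C. Chekuri, R. Ueltzen, J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528.
- [DG19] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. COLT 2019.
- [EN19] A. Ene, H. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. SODA 2019.
- [ENV19] A. Ene, H. Nguyen, A. Vladu. Submodular maximization with matroid and packing constraints in parallel. STOC 2019.
- [FGA26] Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633.
- [FMV11] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
- [GRST10] A. Gupta, A. Roth, G. Schoenebeck, K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. WINE 2010.
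- [HRSV00] D. Hammer, A. Romashchenko, A. Shen, N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. J. Comput. Syst. Sci., 2000.
- [KUW88] R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. J. Comput. Syst. Sci., 1988.
- [LLV20] W. Li, P. Liu, J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC 2020.
- [MBK16] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi. Fast constrained submodular maximization: Personalized data summarization. ICML 2016.
- [MSV08] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.
- [Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- [NWF78] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.
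- [TPHP24] T. D. Tran, C. V. Pham, D. T. K. Ha, P. N. H. Pham. Improved parallel algorithm for non-monotone submodular maximization under knapsack constraint. IJCAI 2024; arXiv:2409.04415.
- [Von08] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. STOC 2008.
- [Von13] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

## Appendix: Missing Proofs of Section 4

### A.1 Proof of Lemma 4

The left side of the defining equation is continuous in $w$ and strictly decreasing while positive. It is at least $1$ at $w=\max_iz_i$, and it vanishes for large $w$. Coordinates that are at most $w-h\tau$ contribute nothing. This proves existence, uniqueness and a).

For b), rescale so that $\tau=1$. Let $\phi(x)=(1+x/h)_+^h$, which is $C^3$ because $h\ge4$. Write $\phi^{(t)}_i=\phi^{(t)}(z_i-\Psi(z))$ and $b_i=(1+(z_i-\Psi(z))/h)_+\in[0,1]$. Since $\sum_ib_i^h=1$, we have
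$$\sum_i\phi_i'=\sum_ib_i^{h-1}\ge1,\qquad 0\le\sum_i\phi^{(t)}_i\le\sum_ib_i^{h-t}\le N^{t/h}\le e^t\quad(t\le3),$$
where the bound $N^{t/h}$ is Hölder's inequality.

By the implicit function theorem, $\Psi$ is $C^3$ and $D\Psi[u]=\sum_i\phi'_iu_i/\sum_i\phi'_i$. So the gradient is a probability vector.

For a direction $u$ of sup norm at most $1$, put $\bar u_i=u_i-D\Psi[u]\in[-2,2]$. Differentiating the defining equation twice gives
$$D^2\Psi[u,v]\sum_i\phi'_i=\sum_i\phi''_i\,\bar u_i\bar v_i .$$
Hence $|D^2\Psi[u,v]|\le4e^2<30$.

Differentiating once more, $D^3\Psi[u,v,x]\sum_i\phi'_i$ equals $\sum_i\phi'''_i\bar u_i\bar v_i\bar x_i$ minus three terms of the form $D^2\Psi[u,v]\sum_i\phi''_i\bar x_i$. Each of these is bounded by an absolute constant. ∎

### A.2 Proof of Lemma 5

Fix $S$ and distinct $a,b\notin S$. All differences are taken at $S$, and the estimates of first differences do not involve $b$. Put
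$$u_a=1-\gamma p_a(S)\in[\tfrac34,1],\qquad w=\partial_{ab}W,\qquad s_l=s(y_l(S))\ge1 .$$
By Lemma 4b),
$$\partial_aW=p_a(S)+O^*(k^{-1}),\qquad \frac{\gamma|w|}{k}\le\frac{30\gamma}{k\tau}=\frac1{2k^2}.\tag{6}$$

**Step 1: the functions $P_l$ and $E_l$.** By (5), the vector $v=z(S)-z(S\setminus O_l)$ has sup norm at most $h$. The quantity $P_l(S)$ is the derivative of $\Psi$ at $z(S\setminus O_l)$ in the direction $v$, and $E_l(S)$ is the corresponding Taylor remainder. The second and third derivatives of $\Psi$ are $O^*(k^{-1})$ and $O^*(k^{-2})$. Therefore $E_l=O^*(k^{-1})$ on every set, and
$$\partial_aP_l=\begin{cases}p_a(S)+O^*(k^{-1})&\text{if }a\in O_l,\\ O^*(k^{-1})&\text{otherwise.}\end{cases}$$

The second differences are as follows.

| Position of $a,b$ | $\partial_{ab}P_l$ | $\partial_{ab}[W(\cdot\setminus O_l)]$ | $\partial_{ab}E_l$ |
|---|---|---|---|
| both in $O_l$ | $0$ | $0$ | $w$ |
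| exactly one in $O_l$ | $w+O^*(k^{-2})$ | $0$ | $O^*(k^{-2})$ |
| neither in $O_l$ | $O^*(k^{-2})$ | $w+O^*(k^{-2})$ | $O^*(k^{-2})$ |

The zeros follow from the definitions. The two entries $w+O^*(k^{-2})$ are, like $w$ itself, averages of $D^2\Psi[\mathbf 1_a,\mathbf 1_b]$ over points within distance $h+2$ of $z(S)$. In the last row, $\partial_{ab}P_l$ is an average of $D^3\Psi[v,\mathbf 1_a,\mathbf 1_b]$. The last column is $w$ minus the other two.

**Step 2: the terms of $H$.** Group $l$ contributes nothing on the four sets $S$, $S+a$, $S+b$, $S+a+b$ unless $|S_l|+2>\eta k/4$. Since $|S|\le m$, there are $O^*(1)$ such groups, so we may add their error terms.

Let $T_l(S)=\frac\gamma k\chi(|S_l|)E_l(S)$. Over the four sets, $\chi$ varies by $O^*(k^{-1})$. Hence
$$\partial_aT_l=O^*(k^{-2}),\qquad \partial_{ab}T_l=\frac\gamma k\,\chi(|S_l|)\,\partial_{ab}E_l+O^*(k^{-3}).$$

By Step 1, $\partial_ay_l=u_a/k+O^*(k^{-2})$ if $a\in O_l$, and $\partial_ay_l=O^*(k^{-2})$ otherwise. Also $\partial_{ab}y_l=-\frac\gamma k\partial_{ab}P_l$.

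The function $\psi'=s-1$ is $O^*(1)$-Lipschitz on $(-\infty,1+\eta/2]$. Its derivative is $0$ below $\eta$ and $s^2$ above $\eta$. Consequently,
$$\partial_a\psi(y_l)=(s_l-1)\,\partial_ay_l+O^*(k^{-2}),$$
$$\partial_{ab}\psi(y_l)=\sigma_l\,\partial_ay_l\,\partial_by_l+(s_l-1)\,\partial_{ab}y_l+O^*(k^{-3}).$$
Here $\sigma_l$ is an average of $\psi''$ over points within $O(1/k)$ of $y_l(S)$. Thus $0\le\sigma_l\le s_l^2+O^*(k^{-1})$, and $\sigma_l=0$ if $|S_l|\le\eta k/2$.

Adding the first differences gives, for $a\in O_l$,
$$\partial_aH=\frac{s_lu_a}{k}+O^*(k^{-2})>0.\tag{7}$$

**Step 3: second differences.** We claim that
$$\partial_{ab}H\le\partial_aH\,\partial_bH+O^*(k^{-3}).\tag{8}$$
We use (6), (7) and $u_au_b\ge9/16>1/2$.

**Case 1.** Suppose $a\in O_l$ and $b\in O_{l'}$ with $l\ne l'$. Then
$$\partial_{ab}H=-(s_l+s_{l'}-1)\frac{\gamma w}{k}+O^*(k^{-3}).$$
Since $s_l+s_{l'}-1\le s_ls_{l'}$, the main term is at most $s_ls_{l'}/(2k^2)$. This gives (8).

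**Case 2.** Suppose $a,b\in O_l$. Then
$$\partial_{ab}H=-\big(1-\chi(|S_l|)\big)\frac{\gamma w}{k}+\frac{\sigma_lu_au_b}{k^2}+O^*(k^{-3}).$$
If $|S_l|\le\eta k/2$, the second term vanishes and the first is at most $1/(2k^2)$. Otherwise the first term vanishes and the second is at most $s_l^2u_au_b/k^2+O^*(k^{-3})$. Again (8) holds.

Finally, the first differences of $H$ are $O^*(k^{-1})$ and its second differences are $O^*(k^{-2})$. Expanding the exponential gives
$$\partial_{ab}(1-e^{-H})=e^{-H(S)}\big(\partial_{ab}H-\partial_aH\,\partial_bH+O^*(k^{-3})\big).$$
By (7), $H(S)\ge H(\emptyset)=0$. Inequality (8) now completes the proof. ∎
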